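\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{standassumption}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{\lvert #1\rvert_{\delta}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Pilot}{Pilot}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Stochastic generalized Nash equilibrium seeking\\ at the single-agent sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

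\begin{abstract}
We determine, up to logarithmic factors, how many samples each agent needs to reach a variational equilibrium of a stochastic monotone game. An agent with gradient variance $\sigma_i^2$ that wants its own optimality residual below $\eps_i$ needs of order $\sigma_i^2/\eps_i^2$ samples even when it is alone. We give a distributed algorithm with which all agents meet their tolerances simultaneously, agent $i$ drawing $\tilde O(\sigma_i^2/\eps_i^2+\kappa)$ samples, where $\kappa$ is the noise-free iteration count, of order $1/\min_j\eps_j$. The noise of the other agents does not enter the bound. For given Lipschitz constants and action sets, the number $N$ of agents enters only through logarithms, whereas every guarantee based on the joint Euclidean residual loses a factor $N$. We assume monotonicity, Lipschitz continuity and finite variances, and allow arbitrary correlation between agents. As a consequence, monotone games with scalar actions can be solved from realized payoffs alone in a number of plays that is polylogarithmic in $N$.
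\end{abstract}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem (SGNEP), $N$ agents minimize interdependent expected costs under shared constraints. Networked Cournot competition with uncertain demand is the standard example. Since expectations are rarely available in closed form, each agent estimates its gradient by simulation, and the number of samples it draws measures its cost of taking part in the computation.

Cui, Franci, Grammatico, Shanbhag and Staudigl \cite{source} combined the splitting approach of \cite{yi} with a relaxed inertial stochastic forward-backward-forward (RISFBF) iteration. They proved almost sure convergence for monotone Lipschitz games and asked for rate statements. In their model every agent has its own source of randomness, its own estimator and its own step sizes. Yet all agents use the same batch size, and a single constant bounds the variance of the whole population. This suggests a basic question: \emph{how many samples does an individual agent need, and must it pay for the number and the noise of its competitors?}

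Two features make the question difficult. First, equilibrium is a requirement on every agent, so a small average error is not enough. Second, errors spill over. A Lipschitz pseudogradient can turn errors of size $\delta$ in $N$ decisions into an error of size $\sqrt N\delta$ in the gradient of one agent. Estimating every gradient accurately and taking a union bound therefore does not settle the matter.

The available theory treats the population as a whole. Convergence and rates under monotonicity are established in \cite{iusem,bot,franci,cssv,tao}, with agent-specific sampling rates allowed in \cite{iusem}; the rates concern joint residuals, distances or gap functions. For the Euclidean residual, near-optimal oracle complexity was obtained for convex minimization in \cite{allenzhu,foster}, for minimax problems in \cite{chenluo}, and recently for monotone equations and inclusions in \cite{yoon,leekim}. Suppose that each agent has variance $\sigma^2$ and an action set of diameter $R$, and that the pseudogradient is $\ell$-Lipschitz. To bring every agent's residual below $\eps$, the best of these bounds require
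\[
\tilde O\big(N\sigma^2/\eps^2+\sqrt N\,\ell R/\eps\big)
\]
samples \emph{from each agent}. We show that the factor $N$ is unavoidable for the Euclidean criterion.

Our main result is that it is avoidable for the game. The number of samples per agent can be reduced to
\[
\tilde O\big(\sigma^2/\eps^2+\ell R/\eps\big).
\]
With heterogeneous agents the first term becomes $\sigma_i^2/\eps_i^2$, which is what agent $i$ would need in isolation. To our knowledge, this is the first such guarantee for monotone games. The improvement of the second term comes from Tikhonov regularization; the substance is in the first.

The algorithm charges each agent a friction cost for moving away from its last position, and increases the friction from one stage to the next. The key estimate (Lemma~\ref{lem:rec}) says that an \emph{additive} increase of each agent's tolerance, by an amount comparable to its own statistical error, \emph{halves} a global gap function. Logarithmically many stages then remove the dependence on $N$. Several tools are borrowed. The inner iteration is stochastic mirror-prox \cite{jnt}. Dry friction was used in inertial optimization methods in \cite{adly}. Absorbing max-norm noise in an $\ell_1$ penalty, over several stages, is familiar from sparse estimation \cite{anw}, although no sparsity is assumed here. The mirror map comes from parameter-free online learning \cite{jc}, and the gradient estimator combines the robust devices of \cite{hsu,nazin}.

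\subsection{Basic Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\col$ for stacking, $\partial$ for the convex subdifferential and $\mathrm N_C$ for the normal cone of $C$. The indicator $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $\dist(0,\emptyset)=+\infty$. The Bregman divergence of a differentiable convex $\psi$ is $B_\psi(y,x)=\psi(y)-\psi(x)-\inner{\nabla\psi(x),y-x}$. For a positive vector $\eps$ we put $\underline\eps=\min_i\eps_i$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

\section{Mathematical Setup}

\subsection{Generalized Nash equilibrium problems}

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\R^{d_i}$ and has cost $f_i(u)+g_i(u_i)$, where $u=\col(u_1,\dots,u_N)$. The agents share $m\ge0$ constraints $Du\le b$, with $D=[D_1\mid\dots\mid D_N]$.

\begin{standassumption}
Each $g_i$ is proper, convex and lower semicontinuous, and $\mathsf U_i=\dom g_i$ is compact with diameter at most $R$. Each $f_i$ is convex and continuously differentiable in $u_i$.
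\end{standassumption}

\begin{standassumption}
The pseudogradient $F=\col(F_1,\dots,F_N)$, where $F_i=\nabla_{u_i}f_i$, is monotone and $\ell$-Lipschitz on $\mathsf U=\prod_i\mathsf U_i$.
\end{standassumption}

For $u\in\mathsf U$ and $\lambda\in\R^m_{\ge0}$, the residuals of agent $i$ and of constraint $j$ are
\[
r_i(u,\lambda)=\dist\big(0,F_i(u)+\partial g_i(u_i)+D_i^\top\lambda\big),\qquad
c_j(u,\lambda)=\dist\big((Du-b)_j,\mathrm N_{\R_{\ge0}}(\lambda_j)\big).
\]
They all vanish exactly when $(u,\lambda)$ solves the Karush-Kuhn-Tucker (KKT) system of a variational equilibrium (v-GNE). If $r_i\le\eps_i$, then by convexity agent $i$ cannot lower its priced cost $f_i+g_i+\lambda^\top D_iu_i$ by more than $R\eps_i$. The number $c_j$ bounds the violation of constraint $j$, and also its slack when $\lambda_j>0$.

\begin{standassumption}
The KKT system has a solution $(u^*,\lambda^*)$, as is the case under Slater's condition.
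\end{standassumption}

\subsection{Stochastic information}

Computation proceeds in rounds. In a round, each agent learns the current values of the decisions and multipliers that enter its gradient, and then draws samples of that gradient, such as $\nabla_{u_i}\hat f_i(u,\xi_i)$ when $f_i=\E\hat f_i(\cdot,\xi_i)$.

\begin{standassumption}\label{ass:oracle}
Conditionally on all previous rounds, the samples that agent $i$ draws at $u\in\mathsf U$ are i.i.d., with mean $F_i(u)$ and mean squared deviation at most $\sigma_i^2$.
\end{standassumption}

The law of the noise may depend on $u$ in any way. The samples of different agents in the same round may be dependent.

\subsection{A block inclusion}

We solve the following more general problem. Let $x=\col(x_i)_{i\in\mathcal B}$ consist of finitely many blocks. Let $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is proper, lower semicontinuous and $\mu$-strongly convex. Let $V$ be monotone and $L$-Lipschitz on $\mathsf X=\dom h$, with $L\ge\mu>0$. Given tolerances $\eta_i>0$, we seek $x$ such that
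\begin{equation}\label{eq:goal}
\dist\big(0,V_i(x)+\partial h_i(x_i)\big)\le\eta_i\qquad\text{for every }i\in\mathcal B.
\end{equation}
We are given $z^0\in\mathsf X$ and a bound $G\ge\dist(0,V(z^0)+\partial h(z^0))$. Block $i$ is sampled as in Standing Assumption~\ref{ass:oracle}, except that the mean $\tilde V_i(x)$ of its samples may differ slightly from $V_i(x)$.

For the game, the blocks are the $N$ decisions and the $m$ scalar multipliers. We take $u_i^0\in\argmin g_i$, $z^0=(u^0,0)$, any $G\ge\norm{V(z^0)}$, and
\begin{equation}\label{eq:game}
\begin{gathered}
V(u,\lambda)=\col\big(F(u)+D^\top\lambda,\ b-Du\big),\qquad \mu=\frac{\underline\eps}{4R},\qquad L=\ell+\norm D+\mu,\\
h_i=g_i+\tfrac\mu2\norm{\cdot-u_i^0}^2,\quad \eta_i=\frac{\eps_i}2,\qquad
h_{N+j}=\iota_{\R_{\ge0}}+\tfrac\mu2(\cdot)^2,\quad \eta_{N+j}=\frac{\underline\eps}{2\sqrt m}.
\end{gathered}
\end{equation}
Multiplier $j$ is kept by the corresponding resource or by a designated agent. Its update requires only the sum $(Du)_j$, which can be collected along a spanning tree of the communication graph and costs no samples.

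\section{A distributed algorithm}

Fix a failure probability $p\in(0,1)$. The common parameters are
\begin{equation}\label{eq:KT}
\kappa=\frac L\mu,\qquad \Theta=\frac{G^2+\norm\eta^2}{\underline\eta^2},\qquad
K=24+\Big\lceil\log_2\frac{\kappa\Theta}p\Big\rceil,\qquad T=\lceil16\kappa\rceil+K^2.
\end{equation}
None of them depends on the variances. The local parameters are
\begin{equation}\label{eq:local}
\delta_i=\frac{\eta_i}{32K},\qquad a_i=\frac{T\delta_i}K,\qquad \beta_i=\frac{a_ie^{-K}}L .
\end{equation}
Note that $a_i\ge K\delta_i\ge24\delta_i$. Block $i$ uses two estimators, always with fresh samples.
\begin{itemize}
\item $\Pilot_i(x,s)$: form $16K$ averages, each of $1+\lfloor36\sigma_i^2/s^2\rfloor$ samples at $x$. Return the first average that is within distance $2s/3$ of more than half of the averages. If there is none, return the first average.
\item $\hat V_i(x)$: compute $q=\Pilot_i(x,a_i/144)$. Average $1+\lfloor72\sigma_i^2/(a_i\delta_i)\rfloor$ further samples, and project this average onto the ball with center $q$ and radius $a_i/72$.
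\end{itemize}

\begin{algorithm}[ht]
\caption{Distributed mirror-prox with increasing friction}\label{alg}
Stage $k=0,\dots,K-1$: block $i$

(1) Sets $x_{0,i}=z_i^k$ and defines
\begin{align*}
H_i(y)&=h_i(y)+(15k+12)\,\delta_i\norm{y-z_i^k},\\
\psi_i(y)&=\tfrac L2\norm{y-z_i^k}^2+\omega_i(y),\qquad
\omega_i(y)=a_i\int_0^{\norm{y-z_i^k}}\log(1+s/\beta_i)\,ds.
\end{align*}
(2) For $t=1,\dots,T$, performs the two rounds
\begin{align*}
y_{t,i}&=\argmin_y\big\{\inner{\hat V_i(x_{t-1}),y}+H_i(y)+B_{\psi_i}(y,x_{t-1,i})\big\},\\
x_{t,i}&=\argmin_y\big\{\inner{\hat V_i(y_t),y}+H_i(y)+B_{\psi_i}(y,x_{t-1,i})\big\}.
\end{align*}
(3) Sets $z_i^{k+1}=\frac1T\sum_{t=1}^Ty_{t,i}$.

\medskip
Final round: block $i$ computes $q_i=\Pilot_i(z^K,\delta_i/2)$ and returns
\[
x_i^{\rm out}=\argmin_y\big\{\inner{q_i,y}+h_i(y)+(15K+1)\delta_i\norm{y-z_i^K}+L\norm{y-z_i^K}^2\big\}.
\]
\end{algorithm}

The norm term in $H_i$ is the friction. It holds an agent near its anchor $z_i^k$ unless the agent has an incentive to move that exceeds its statistical error. The function $\omega_i$ is very strongly curved near the anchor, so an agent that stays there passes almost none of its noise to the others. Each update is a strongly convex problem in the agent's own variable and involves no sampling. As usual for proximal steps, we assume that it is solved exactly.

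\begin{theorem}\label{th:block}
Suppose that $\norm{\tilde V_i(x)-V_i(x)}\le\delta_i/2$ for all $i\in\mathcal B$ and $x\in\mathsf X$. Then the output of Algorithm~\ref{alg} satisfies \eqref{eq:goal} with probability at least $1-p$. The algorithm takes $O(K\kappa+K^3)$ rounds, and block $i$ draws
\[
O\big(K^4(1+\sigma_i^2/\eta_i^2)+K^2\kappa\big)
\]
samples.
\end{theorem}

\begin{theorem}\label{th:game}
Let $\eps_1,\dots,\eps_N>0$. With probability at least $1-p$, Algorithm~\ref{alg} applied to \eqref{eq:game} returns $(u,\lambda)\in\mathsf U\times\R^m_{\ge0}$ such that
\begin{gather}
r_i(u,\lambda)\le\eps_i\ \text{ for every }i,\qquad c_j(u,\lambda)\le\underline\eps\,(1+\lambda_j/R)\ \text{ for every }j,\label{eq:ind}\\
\norm{c(u,\lambda)}\le\norm\eps+\underline\eps\norm{\lambda^*}/R.\label{eq:agg}
\end{gather}
Agent $i$ draws
\[
O\Big(K^4\Big(1+\frac{\sigma_i^2}{\eps_i^2}\Big)+K^2\,\frac{(\ell+\norm D)R}{\underline\eps}\Big)
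\]
samples, where $K=O\big(\log[\,2(m+1)\kappa(G+\norm\eps)/(p\underline\eps)\,]\big)$ and $\kappa=1+4(\ell+\norm D)R/\underline\eps$.
\end{theorem}

The next result shows that the statistical term is optimal, up to logarithms, for all agents at once. It also shows that this term cannot be obtained through the Euclidean residual.

\begin{theorem}\label{th:lower}
Let $m=0$, and fix $\ell,R,\sigma_1,\dots,\sigma_N>0$. Consider any algorithm, possibly centralized and randomized, that draws at most $n_i$ samples for agent $i$.
\begin{itemize}
\item[(i)] Suppose that on every game satisfying the standing assumptions it achieves $r_i\le\eps_i$ for all $i$ with probability at least $3/4$. Then $n_i\ge\sigma_i^2/(9\eps_i^2)$ for every $i$, and $n_i=\Omega(\sigma_i^2\eps_i^{-2}\log N)$ for at least half of the agents.
\item[(ii)] Let $\sigma_i\equiv\sigma$ and $n_i\equiv n$. Suppose that on every such game it achieves $\sum_ir_i^2\le\eps^2$ with probability at least $3/4$. Then $n\ge N\sigma^2/(144\eps^2)$.
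\end{itemize}
\end{theorem}

The three theorems are proved in Section~\ref{sec:analysis}.

\begin{remark}
The term $\ell R/\eps$ is present without noise. It has the order of the lower bound of \cite{ouyang} for deterministic first-order methods on two-player saddle-point problems, whose duality gap is at most $R(r_1+r_2)$.
\end{remark}

\begin{remark}\label{rem:near}
Because Theorem~\ref{th:block} allows bias, monotonicity and Lipschitz continuity need only hold approximately, agent by agent. Suppose that some monotone $\ell$-Lipschitz map $\bar F$ satisfies $\norm{F_i-\bar F_i}\le\eps_i/(128K)$ on $\mathsf U$ for all $i$, and define $V$ with $\bar F$ in place of $F$. Then \eqref{eq:ind} still holds for the game with pseudogradient $F$. The agents do not need to evaluate $\bar F$.
\end{remark}

\section{Examples}

\emph{Spillover in RISFBF.} Let $g_i=\iota_{[-1,1]}$, $m=0$ and
\[
F_1(u)=\frac1{\sqrt{N-1}}\sum_{i\ge2}u_i,\qquad F_i(u)=-\frac{u_1}{\sqrt{N-1}}\quad(i\ge2),
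\]
with $f_i(u)=u_iF_i(u)$. This game is monotone with $\ell=1$. Suppose that all gradients are perturbed by the same $\mathcal N(0,\sigma^2)$ shock. Run RISFBF with step size $\gamma$, relaxation $\rho$ and batch size $S_k$. Given everything before the last batch, $F_1$ at the new iterate is Gaussian with standard deviation $\rho\gamma\sigma\sqrt{(N-1)/S_k}$, and the decision of agent $1$ is almost surely not $\pm1$. Hence $\Pr(r_1\le\eps)\ge1/2$ forces $S_k\ge\rho^2\gamma^2(N-1)\sigma^2/(4\eps^2)$, whatever the inertia. On the same game, Algorithm~\ref{alg} uses $\tilde O(\sigma^2/\eps^2+1/\eps)$ samples per agent in total, for $\eps\le 1$.

\emph{Networked Cournot games.} Consider the monotone Cournot model of \cite{source}, with bounded coefficients and with boundedly many firms per market and markets per firm. Then $\ell$, $R$ and $\norm D$ do not grow with the network, so each firm's sampling effort is polylogarithmic in $N$. If the capacity of market $j$ is exceeded, some firm $i$ sells a positive amount there, and $r_i\le\eps_i$ gives $\lambda_j\le\norm{F_i(u)}+\eps_i$. By \eqref{eq:ind}, every capacity is then respected up to a constant multiple of $\underline\eps$.

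\emph{Constraints involving all agents.} If $\norm D$ is of order $\sqrt N$, we apply Theorem~\ref{th:game} to $(D,b)/\sqrt N$. For a common tolerance $\eps$, \eqref{eq:agg} bounds the violation per capita by $\eps(1+\norm{\lambda^*}/R)$ in the original units.

\emph{Payoff-based learning.} Suppose that gradients cannot be sampled. In each play all agents act simultaneously, and each observes only an unbiased realization of its own cost, with fresh randomness in every play. Existing rates in this model, such as those of \cite{bravo,dfr} for strongly monotone games, concern the joint decision and grow polynomially with its dimension.

\begin{corollary}\label{cor}
Let $m=0$, $g_i=\iota_{[0,1]}$, $\ell\ge1$ and $|F_i|\le\ell$ on $\mathsf U$. Suppose that observed costs have second moment at most $M^2$. For $\eps\in(0,1)$, after
\[
\big(\ell/\eps+M^2\ell^2/\eps^4\big)\cdot O\big(\log^5(2N\ell/(p\eps))\big)
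\]
feasible plays, the agents reach with probability at least $1-p$ a profile at which no agent can gain more than $\eps$ by deviating. They do not communicate or observe one another's actions.
\end{corollary}

The proof is in Section~\ref{sec:cor}.

\section{Analysis}\label{sec:analysis}

\subsection{Preparatory facts}

We say that $\Pilot_i(x,s)$ \emph{misses} if its output is farther than $s$ from $\tilde V_i(x)$. In the \emph{ideal run} of the algorithm, every output that misses is replaced by $\tilde V_i(x)$. When driven by the same samples, the actual and ideal runs coincide unless a miss occurs in the ideal run. We analyze the ideal run, under the hypothesis of Theorem~\ref{th:block}.

\begin{lemma}\label{lem:est}
Conditionally on the previous rounds, a pilot misses with probability at most $e^{-2K}$, and in the ideal run the error $e_i=\hat V_i(x)-V_i(x)$ satisfies
\begin{equation}\label{eq:err}
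\norm{e_i}\le a_i/24,\qquad \E\norm{e_i}^2\le a_i\delta_i/16,\qquad \norm{\E e_i}\le\delta_i .
\end{equation}
\end{lemma}

\begin{proof}
Write $\tilde v=\tilde V_i(x)$ and drop the index $i$. By Chebyshev's inequality, each average in the pilot is within $s/3$ of $\tilde v$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages have this property, except with probability $e^{-16K/8}$. In that case each of them passes the test. Any average that passes the test is within $2s/3$ of one of them, hence within $s$ of $\tilde v$.

Now let $s=a/144$ and condition also on this block's pilot. The further average $Y$ has mean $\tilde v$ and $\E\norm{Y-\tilde v}^2\le a\delta/72$. The ball onto which it is projected lies between the balls of radii $s$ and $3s$ centered at $\tilde v$. Hence the projection $\hat v$ satisfies $\norm{\hat v-\tilde v}\le\min\{a/48,\norm{Y-\tilde v}\}$, and
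\[
\norm{\E\hat v-\tilde v}\le\E\norm{\hat v-Y}\le\E(\norm{Y-\tilde v}-s)_+\le\frac{\E\norm{Y-\tilde v}^2}{4s}\le\frac\delta2 .
\]
Since $\norm{\tilde v-V_i(x)}\le\delta/2\le a/48$, the first and third bounds follow. For the second, $\E\norm e^2\le a\delta/36+\delta^2/2\le a\delta/16$.
\end{proof}

We use the Bernstein form of an inequality of Pinelis.

\begin{lemma}[{\cite[Theorem 3.4]{pinelis}}]\label{lem:pin}
Let $\zeta_1,\dots,\zeta_T$ be martingale differences in a Hilbert space. Suppose that, almost surely, $\norm{\zeta_t}\le c$ and the conditional second moments sum to at most $v$. Then for all $s>0$,
\[
\Pr\Big(\Big\|\sum_t\zeta_t\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2cs/3}\Big).
\]
\end{lemma}

Define the weighted norm $\wn x=\sum_i\delta_i\norm{x_i}$. For $\tau\ge0$ and $z\in\mathsf X$, define the \emph{gap with tolerance $\tau$} by
\[
\Gamma_\tau(z)=\sup_{y\in\mathsf X}\big\{\inner{V(y),z-y}+h(z)-h(y)-\tau\wn{z-y}\big\}.
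\]
It is nonnegative and lower semicontinuous in $z$. Monotonicity of $V$ and strong convexity of $h$ give
\begin{equation}\label{eq:init}
\Gamma_0(z^0)\le\sup_{s\ge0}\{Gs-\tfrac\mu2s^2\}=\frac{G^2}{2\mu}.
\end{equation}
A small gap yields a bound for every block.

\begin{lemma}\label{lem:final}
Let $z\in\mathsf X$, let $\norm{q_i-V_i(z)}\le\delta_i$ for all $i$, and let
\[
x=\argmin_y\big\{\inner{q,y}+h(y)+(\tau+1)\wn{y-z}+L\norm{y-z}^2\big\}.
\]
Then $\dist(0,V_i(x)+\partial h_i(x_i))\le(\tau+2)\delta_i+3\sqrt{L\Gamma_\tau(z)}$ for every $i$.
\end{lemma}

\begin{proof}
The objective is $2L$-strongly convex. Comparing its values at $x$ and $z$ gives
\[
\inner{q,z-x}+h(z)-h(x)-(\tau+1)\wn{z-x}\ge2L\norm{x-z}^2 .
\]
Moreover $\inner{q-V(x),z-x}\le\wn{z-x}+L\norm{x-z}^2$. Taking $y=x$ in the definition of the gap, we get $\Gamma_\tau(z)\ge L\norm{x-z}^2$. By the optimality condition of block $i$,
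\[
\dist(0,V_i(x)+\partial h_i(x_i))\le\norm{V_i(x)-q_i}+(\tau+1)\delta_i+2L\norm{x_i-z_i}\le(\tau+2)\delta_i+3L\norm{x-z}.\qedhere
\]
\end{proof}

\subsection{Convergence analysis of the algorithm}

Fix a stage $k$ and condition on the previous stages. Write $z=z^k$ and $\tau=15k$, and let $H,\psi,\omega$ be the sums of the corresponding block functions. Put
\[
e_t=\hat V(x_{t-1})-V(x_{t-1}),\qquad e_t'=\hat V(y_t)-V(y_t),\qquad \phi=\sum_i\delta_i\beta_i .
\]
The errors are bounded and the updates are strongly convex problems. By induction on $t$, the iterates of the stage are bounded random variables, so the expectations below exist.

The usual analysis of mirror-prox charges the full variance of every block at every step, and this is the source of the factor $N$. The next lemma charges a block only in proportion to its distance from the anchor, up to the exponentially small term $\phi$.

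\begin{lemma}\label{lem:noise}
Let $E_t=\inner{e_t'-e_t,y_t-x_t}-B_\omega(x_t,y_t)-B_\omega(y_t,x_{t-1})$. Then $\E E_t\le\E\wn{y_t-z}+\phi$.
\end{lemma}

\begin{proof}
Both sides are sums over blocks, so we fix a block and drop its index. At distance $s>0$ from $z$, the Hessian of $\omega$ has radial eigenvalue $a/(s+\beta)$ and tangential eigenvalue $a\log(1+s/\beta)/s\ge a/(s+\beta)$. It extends continuously to $s=0$. Thus
\[
\nabla^2\omega(y)\succeq\frac{a}{\norm{y-z}+\beta}\,I .
\]
Let
\[
\rho=\norm{x_{t-1}-z}+\beta,\qquad \rho'=\norm{y_t-z}+\beta,\qquad d=\norm{x_t-y_t}+\norm{y_t-x_{t-1}}.
\]
The segments $[x_{t-1},y_t]$ and $[y_t,x_t]$ lie within distance $d$ of $x_{t-1}$. Therefore
\[
B_\omega(x_t,y_t)+B_\omega(y_t,x_{t-1})\ge\frac{a\,(\norm{x_t-y_t}^2+\norm{y_t-x_{t-1}}^2)}{2(\rho+d)}\ge\frac{ad^2}{4(\rho+d)} .
\]
Set $\chi=\norm{e_t}+\norm{e_t'}+\delta$, so that $\chi\le a/8$. Adding the nonnegative quantity $\delta(d+\rho'-\rho)$, we obtain
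\[
E_t\le\chi d-\frac{ad^2}{4(\rho+d)}+\delta(\rho'-\rho).
\]
If $d\ge\rho$, the first two terms sum to at most $\chi d-ad/8\le0$. If $d<\rho$, they sum to at most $\chi d-ad^2/(8\rho)\le2\chi^2\rho/a$. In both cases
\[
E_t\le(2\chi^2/a-\delta)\rho+\delta\rho' .
\]
The number $\rho$ is determined before iteration $t$. By \eqref{eq:err}, the conditional expectation of $\chi^2$ at that time is at most $3(a\delta/16+a\delta/16+a\delta/24)=a\delta/2$. Hence $\E E_t\le\delta\,\E\rho'$, and summing over the blocks proves the claim.
\end{proof}

\begin{lemma}[Fundamental Recursion]\label{lem:rec}
Conditionally on the stages before stage $k$,
\[
\E\,\Gamma_{15(k+1)}(z^{k+1})\le\tfrac12\Gamma_{15k}(z^k)+\tfrac52\phi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pathwise inequality.} Since $H$ is $\mu$-strongly convex, the minimizer $x^+$ of $\inner{v,\cdot}+H+B_\psi(\cdot,x)$ satisfies, for all $y\in\mathsf X$,
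\[
\inner{v,x^+-y}+H(x^+)-H(y)+\tfrac\mu2\norm{y-x^+}^2\le B_\psi(y,x)-B_\psi(y,x^+)-B_\psi(x^+,x).
\]
Apply this to $x_t$ with test point $y$, and to $y_t$ with test point $x_t$. Adding the two inequalities gives
\begin{align*}
&\inner{\hat V(y_t),y_t-y}+H(y_t)-H(y)+\tfrac\mu2\norm{y-x_t}^2\le B_\psi(y,x_{t-1})-B_\psi(y,x_t)\\
&\qquad+\inner{\hat V(y_t)-\hat V(x_{t-1}),y_t-x_t}-B_\psi(x_t,y_t)-B_\psi(y_t,x_{t-1}).
\end{align*}
The second line is at most $E_t$, because
\[
\inner{V(y_t)-V(x_{t-1}),y_t-x_t}\le\tfrac L2\norm{y_t-x_{t-1}}^2+\tfrac L2\norm{y_t-x_t}^2 .
\]
Define
\[
A=\frac1T\sum_t\wn{y_t-z},\quad P=\frac1T\sum_t\norm{x_t-z}^2,\quad
\bar e=\frac1T\sum_te_t',\quad Z=\frac1T\sum_t\big(E_t+\inner{e_t',z-y_t}\big).
\]
We average over $t$ and use $B_\psi(y,x_0)=\psi(y)$. For all $y\in\mathsf X$,
\begin{equation}\label{eq:master}
\frac1T\sum_t\Big(\inner{V(y_t),y_t-y}+H(y_t)-H(y)+\tfrac\mu2\norm{y-x_t}^2\Big)\le\frac{\psi(y)}T+\inner{\bar e,y-z}+Z .
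\end{equation}
The point $y_t$ is determined before $e_t'$ is drawn. Hence Lemma~\ref{lem:noise} and the last bound in \eqref{eq:err} give
\begin{equation}\label{eq:Z}
\E Z\le2\,\E A+\phi .
\end{equation}

\emph{Step 2: the old gap limits the total movement.} By the definitions of $\Gamma_\tau$ and $H$,
\[
\inner{V(y_t),y_t-z}+H(y_t)-H(z)\ge12\wn{y_t-z}-\Gamma_\tau(z).
\]
Taking $y=z$ in \eqref{eq:master} gives $12A+\frac\mu2P\le\Gamma_\tau(z)+Z$. By \eqref{eq:Z},
\begin{equation}\label{eq:move}
10\,\E A+\tfrac\mu2\E P\le\Gamma_\tau(z)+\phi .
\end{equation}

\emph{Step 3: the terms that depend on the test point.} Concavity of the logarithm gives $\log(1+s/\beta_i)\le K+e^{-K}s/\beta_i$. Integrating and using \eqref{eq:local}, we find
\begin{equation}\label{eq:psi}
\psi(y)\le T\wn{y-z}+L\norm{y-z}^2 .
\end{equation}
Apply Lemma~\ref{lem:pin} to the conditionally centered errors $e_{t,i}'$, with $c=a_i/12$, $v=Ta_i\delta_i/16$ and $s=T\delta_i$. The exponent is $-\frac{72}{13}K$, and the conditional means have norm at most $\delta_i$. Thus $\Pr(\norm{\bar e_i}>2\delta_i)\le2e^{-5K}$. Put $W=\frac T{4L}\sum_i(\norm{\bar e_i}-2\delta_i)_+^2$. Young's inequality gives
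\begin{equation}\label{eq:ebar}
\inner{\bar e,y-z}\le2\wn{y-z}+\tfrac LT\norm{y-z}^2+W .
\end{equation}
By \eqref{eq:KT}, $T\le2\kappa K^2\le e^{2K}$. Since $\norm{\bar e_i}\le a_i/24$, it follows that
\begin{equation}\label{eq:W}
\E W\le\frac{Te^{-5K}}{4L}\sum_ia_i^2=\frac{T^2e^{-4K}}{4K}\,\phi\le\phi .
\end{equation}

\emph{Step 4: the movement limits the new gap.} Write $z^+=z^{k+1}$. By monotonicity of $V$, convexity of $H$ and the triangle inequality, the left side of \eqref{eq:master} is at least
\[
\inner{V(y),z^+-y}+h(z^+)-h(y)-(\tau+12)\wn{z^+-y}+\frac\mu{2T}\sum_t\norm{y-x_t}^2 .
\]
By \eqref{eq:psi}, \eqref{eq:ebar} and $T\ge16\kappa$, the right side is at most
\[
3\wn{y-z}+\tfrac\mu8\norm{y-z}^2+W+Z\le3\wn{y-z^+}+3A+\frac\mu{4T}\sum_t\norm{y-x_t}^2+\tfrac\mu4P+W+Z .
\]
These bounds hold for all $y$ on every sample path. Taking the supremum gives
\[
\Gamma_{\tau+15}(z^+)\le3A+\tfrac\mu4P+W+Z .
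\]
Finally, \eqref{eq:Z}, \eqref{eq:W} and \eqref{eq:move} yield
\[
\E\,\Gamma_{\tau+15}(z^+)\le5\,\E A+\tfrac\mu4\E P+2\phi\le\tfrac12\Gamma_\tau(z)+\tfrac52\phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Lemma~\ref{lem:rec} and \eqref{eq:init} give $\E\,\Gamma_{15K}(z^K)\le2^{-K}G^2/(2\mu)+5\phi$. Since $T\le2\kappa K^2$,
\[
5L\phi=\frac{5Te^{-K}\norm\eta^2}{1024K^3}\le\frac\kappa2\,2^{-K}\norm\eta^2 .
\]
Hence $L\,\E\,\Gamma_{15K}(z^K)\le\frac12\kappa\Theta2^{-K}\underline\eta^2$. By Markov's inequality, $L\Gamma_{15K}(z^K)\le\underline\eta^2/36$ except with probability $18\kappa\Theta2^{-K}$. On this event, Lemma~\ref{lem:final} bounds the residual of every block $i$ in the ideal run by
\[
(15K+2)\delta_i+\underline\eta/2\le\eta_i .
\]
There are at most $\Theta$ blocks, and each calls $2KT+1\le5\kappa K^3$ pilots. The actual run therefore differs from the ideal one with probability at most $5\kappa\Theta K^3e^{-2K}\le\kappa\Theta2^{-K}$. The total failure probability is at most $19\kappa\Theta2^{-K}\le p$.

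The number of rounds is $2KT+1$. Since $a_i\ge K\delta_i$, one evaluation of $\hat V_i$ uses
\[
O\Big(K+\frac{K\sigma_i^2}{a_i^2}+\frac{\sigma_i^2}{a_i\delta_i}\Big)=O\Big(K+\frac{K\sigma_i^2}{T\delta_i^2}\Big)
\]
samples. The final pilot uses $O(K+K\sigma_i^2/\delta_i^2)$. The total is $O(K^2T+K^2\sigma_i^2/\delta_i^2)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:game} and Remark~\ref{rem:near}]
The map $V$ in \eqref{eq:game} is the sum of $\col(F,0)$ and an affine map with skew-symmetric linear part. It is therefore monotone and $L$-Lipschitz. Also $0\in\partial h(z^0)$. Theorem~\ref{th:block} gives the sample bound and, with probability at least $1-p$, a point $x=(u,\lambda)$ and a vector $v\in V(x)+\partial h(x)$ with $\norm{v_i}\le\eta_i$ for every block.

Let $g(x)=\sum_ig_i(u_i)+\iota_{\R^m_{\ge0}}(\lambda)$ and $w=v-\mu(x-z^0)$. Then $w\in V(x)+\partial g(x)$, so
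\[
r_i\le\norm{w_i}\le\eps_i/2+\mu R\le\tfrac34\eps_i,\qquad c_j\le|w_{N+j}|\le\underline\eps/2+\mu\lambda_j .
\]
This proves \eqref{eq:ind}. In the setting of Remark~\ref{rem:near}, the bias is at most $\eps_i/(128K)=\delta_i/2$, and passing from $\bar F$ to $F$ increases $r_i$ by less than $\eps_i/4$. This proves the remark.

For \eqref{eq:agg}, let $x^*=(u^*,\lambda^*)$. Monotonicity of $V+\partial g$ gives
\[
0\le\inner{w,\mu(x-x^*)}=\inner{w,v-w+\mu(z^0-x^*)}.
\]
Since $\norm v^2\le(\norm\eps^2+\underline\eps^2)/4\le\norm\eps^2/2$ and $\mu\sqrt NR\le\norm\eps/4$, we conclude that
\[
\norm c\le\norm w\le\norm v+\mu\big(\sqrt NR+\norm{\lambda^*}\big)\le\norm\eps+\underline\eps\norm{\lambda^*}/R.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use the standard reduction to testing. Let $g_i=\iota_{[-R/2,R/2]}$ and $f_i(u)=s_i\theta_iu_i$, where $\theta_i>0$ is known and the signs $s_i$ are independent and uniform. Gradient samples are independent with law $\mathcal N(s_i\theta_i,\sigma_i^2)$. The pseudogradient is constant, so the standing assumptions hold. We have $r_i\ge\theta_i$ unless $u_i=-s_iR/2$, so a smaller residual identifies $s_i$.

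We may give the algorithm all $n_i$ samples of each agent in advance. The posterior law of the signs is then a product, and the best guess of $s_i$ is the sign of the sample mean. This guess fails with probability $\pi_i=\bar\Phi(\theta_i\sqrt{n_i}/\sigma_i)$, where $\bar\Phi$ is the standard Gaussian tail.

(i) Take $\theta_i=2\eps_i$. Success requires all signs to be correct, so $\prod_i(1-\pi_i)\ge3/4$. Hence each $\pi_i\le1/4<\bar\Phi(2/3)$, which gives the first claim. Also $\sum_i\pi_i\le\log(4/3)<1/2$, so $\pi_i\le1/N$ for at least half of the agents. The Gaussian tail estimate gives the second claim.

(ii) Take $\theta_i=3\eps/\sqrt N$. On the event of success at most $N/9$ signs are wrong, so the expected fraction of wrong signs is at most $1/9+1/4<0.4$. If $n<N\sigma^2/(144\eps^2)$, then every $\pi_i\ge\bar\Phi(1/4)>0.4$, a contradiction.
\end{proof}

\subsection{Payoff-based learning}\label{sec:cor}

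\begin{proof}[Proof of Corollary~\ref{cor}]
We smooth the game, as in \cite{tk}, but with a compactly supported kernel. Let $w_1,\dots,w_N$ be independent with density $\varrho(t)=\cos^2(\pi t/2)$ on $(-1,1)$, and let
\[
s=\frac{\eps}{4\ell\sqrt{2\log(4N/p)}}\le\frac{\eps}{4\ell}.
\]
Consider the game on $[s,1-s]^N$ with costs $\E f_i(x+sw)$. Its pseudogradient $F^s(x)=\E F(x+sw)$ is monotone and $\ell$-Lipschitz.

When $x+sw$ is played, agent $i$ multiplies its observed cost by $-\varrho'(w_i)/(s\varrho(w_i))$. Integration by parts shows that the result has mean $F_i^s(x)$. Its second moment is at most $\pi^2M^2/s^2$, because $\int\varrho'^2/\varrho=\pi^2$. One play thus gives every agent one sample, and Standing Assumption~\ref{ass:oracle} holds, since it permits dependence between agents. Apply Theorem~\ref{th:game} with tolerances $\eps/4$, failure probability $p/2$ and $G=\ell\sqrt N$. This uses the stated number of plays and returns a point $x$.

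The final profile is $u=x+sw$, with a fresh $w$. Since $-(\log\varrho)''\ge1$, the law of $w$ is $1$-strongly log-concave. Every $1$-Lipschitz function of $w$ therefore deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ \cite{ledoux}. By the choice of $s$, except with probability $p/2$ we have $|F_i(u)-F_i^s(x)|\le\eps/4$ for all $i$.

By convexity, agent $i$ can gain at most $\max_{y\in[0,1]}F_i(u)(u_i-y)$. If $|F_i(u)|\le\eps/2$, this is at most $\eps/2$. If $F_i(u)>\eps/2$, then $F_i^s(x)>\eps/4$, and the residual bound forces $x_i=s$. Hence $u_i\le2s$, and the gain is at most $2s\ell\le\eps/2$. The case $F_i(u)<-\eps/2$ is symmetric.
\end{proof}

\section{Conclusion}

In a monotone game, the statistical cost of reaching equilibrium separates across agents. Up to logarithms and a noise-free term, each agent needs only the samples required by its own variance and its own tolerance. This holds with shared constraints, correlated noise and finite second moments. We have not optimized the constants, and the correct power of the logarithm, between one and four, remains open. We also do not know whether a single-loop method such as RISFBF, equipped with friction, can achieve the same guarantee without knowledge of the variances.

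\end{document}
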